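# A short proof that unbelievable marginals exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation returns only approximate marginals, and it is tempting to remove the error by retuning the model. Pitkow, Ahmadian and Miller showed that this can fail: some marginals, which they call unbelievable, do not occur at a stable fixed point for any parameters. Known proofs analyze the Hessian of the Bethe free energy or the Jacobian of the updates, and then appeal to a stability theorem. Here we instead compare two runs of the algorithm. One elementary inequality shows that a run which starts ahead of another keeps its lead, so the two cannot both reach a strongly correlated target. This recovers the original example with its exact threshold, applies to every update schedule, and shows that the target is missed from almost every initialization. Separately, we give a short proof of the general Hessian criterion.

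## 1 Introduction

Exact marginals of a graphical model are usually too expensive to compute. Belief propagation (BP) [1] estimates them by passing local messages, and on a graph with loops the estimates are generally wrong. Can a different choice of parameters make them right?

Any positive, locally consistent target can be made a fixed point of BP [2]. Pitkow, Ahmadian and Miller [3, Theorem 1] proved that for some targets no such fixed point is stable. They found a negative eigenvalue of a $10\times10$ Bethe Hessian, and invoked Heskes' theorem that stable fixed points are local minima of the Bethe free energy [4]. In this paper we prove their theorem directly from the update rule, with no free energy, derivative, eigenvalue or stability theorem. Sections 2.1–2.3 contain the whole argument.

We are given a strictly positive distribution $P(\boldsymbol x)$ of variables $x_i\in\{0,1\}$ on the nodes of a finite graph. Node $i$ has neighbors $N_i$ and degree $d_i$. The target $\boldsymbol p$ consists of the node and edge marginals $p_i$ and $p_{ij}$ of $P$. The model is

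$$Q(\boldsymbol x)\propto\prod_i\psi_i(x_i)\prod_{(ij)}\psi_{ij}(x_i,x_j), \tag{1}$$

whose parameters $\psi$ are arbitrary positive functions. This includes all Ising fields and couplings, with no symmetry assumed.

## 2 Convergence in Belief Propagation

### 2.1 Belief propagation

Up to normalization, the sum-product update is

$$m_{j\to i}(x_i)\leftarrow\sum_{x_j}\psi_{ij}(x_i,x_j)\,n_{j\to i}(x_j),\qquad n_{j\to i}=\psi_j\prod_{k\in N_j\setminus i}m_{k\to j}. \tag{2}$$

A *run* starts from positive messages and at each step applies (2) to the directed edges prescribed by a schedule. Parallel and sequential updating are special cases. At every step the run has beliefs

$$b_i\propto\psi_i\prod_{j\in N_i}m_{j\to i},\qquad b_{ij}(x_i,x_j)\propto\psi_{ij}(x_i,x_j)\,n_{i\to j}(x_i)\,n_{j\to i}(x_j). \tag{3}$$

We say that a run *converges to* $\boldsymbol p$ if its beliefs do.

### 2.2 Comparing two runs

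Take two runs $m$ and $\tilde m$ with the same parameters and schedule. The *lead* of the second on a directed edge is the ratio of odds

$$r_{j\to i}=\frac{\tilde m_{j\to i}(1)/\tilde m_{j\to i}(0)}{m_{j\to i}(1)/m_{j\to i}(0)}.$$

The second run is *ahead* if every lead exceeds $1$.

Put $R=\prod_{k\in N_j\setminus i}r_{k\to j}$, so that $\tilde n_{j\to i}(x_j)\propto n_{j\to i}(x_j)R^{x_j}$. For fixed $x_i$, the terms of the sum in (2) are proportional to $b_{ij}(x_j\mid x_i)$. Inserting $R^{x_j}$ therefore multiplies that sum by the conditional mean of $R^{x_j}$. Hence an update acts on the lead by

$$r_{j\to i}\leftarrow\frac{1+u(R-1)}{1+v(R-1)}=1+\frac{(u-v)(R-1)}{1+v(R-1)}, \tag{4}$$

where $u=b_{ij}(x_j{=}1\mid x_i{=}1)$ and $v=b_{ij}(x_j{=}1\mid x_i{=}0)$ come from the current beliefs of the first run. This identity is exact, and the parameters do not appear in it.

### 2.3 Unbelievable marginals

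With $\psi_i=p_i$ and $\psi_{ij}=p_{ij}/(p_ip_j)$, uniform messages form a fixed point with beliefs $\boldsymbol p$ [2]. So, as in [3], the question concerns *stable* fixed points: those for which all runs started close enough stay close and converge to the fixed point.

**Definition 1** (after [3]). Marginals $\boldsymbol p$ are *unbelievable* if no choice of parameters gives BP a stable fixed point with beliefs $\boldsymbol p$.

**Theorem 1.** *There are unbelievable marginals. Specifically, suppose that all degrees are at least $3$ and that every directed edge satisfies*

$$p_{ij}(x_j{=}1\mid x_i{=}1)-p_{ij}(x_j{=}1\mid x_i{=}0)>\frac1{d_j-1}. \tag{5}$$

*Then, for any parameters and schedule, two runs cannot both converge to $\boldsymbol p$ if one starts ahead of the other. In particular, $\boldsymbol p$ is unbelievable.*

*Proof.* Let the first run converge to $\boldsymbol p$, and let the second start ahead. By (3), $u-v$ has the sign of $\psi_{ij}(1,1)\psi_{ij}(0,0)-\psi_{ij}(1,0)\psi_{ij}(0,1)$ at all times. Its limit is positive, so it is always positive, and by (4) the second run stays ahead.

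By (5), there are $\epsilon>0$ and a time from which $u-v\ge 1/(d_j-1)+\epsilon$ on every directed edge. Shrink $\epsilon$ so that all leads are at least $1+\epsilon$ at that time. This bound then holds forever. Indeed, with $\ell=d_j-1$, it gives $R\ge1+\ell\epsilon$. The denominator in (4) is at most $R$, so each updated lead satisfies

$$r_{j\to i}-1\;\ge\;(u-v)\Big(1-\frac1R\Big)\;\ge\;\Big(\frac1\ell+\epsilon\Big)\frac{\ell\epsilon}{1+\ell\epsilon}\;=\;\epsilon. \tag{6}$$

By (3), the odds of each node belief in the second run remain at least $1+\epsilon$ times those in the first. So the second run does not converge to $\boldsymbol p$.

A fixed point with beliefs $\boldsymbol p$ is itself a run converging to $\boldsymbol p$, and there are messages ahead of it arbitrarily nearby. It is therefore not stable.

For an example, take the complete graph on four nodes with $P(\boldsymbol x)\propto\exp\big(J\sum_{(ij)}\sigma_i\sigma_j\big)$, where $\sigma_i=2x_i-1$. By symmetry, $p_i=\frac12$ and $p_{ij}(0,0)=p_{ij}(1,1)=\rho$. Condition (5) reads $4\rho-1>\frac12$, or $\rho>\frac38$. This holds for large $J$, since $\rho\to\frac12$ as $J\to\infty$. ∎

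The example and the range $\rho>\frac38$ are exactly those of [3].

Damping does not help. Geometric damping, $m\leftarrow m^{\gamma}m_{\rm new}^{1-\gamma}$ with $0\le\gamma<1$, places each lead between its old value and the value (4), so the proof is unchanged. Arithmetic damping, $m\leftarrow\gamma m+(1-\gamma)m_{\rm new}$, does the same when the first run is a fixed point, which is the only case needed for unbelievability.

Instability alone leaves open whether many distant initializations reach the target. Theorem 1 settles this as well.

**Corollary 1.** *Under the hypotheses of Theorem 1, fix any parameters, schedule and geometric damping. The initial messages from which BP converges to $\boldsymbol p$ form a set of Lebesgue measure zero.*

*Proof.* Use the log-odds of the initial messages as coordinates. The set is Borel, because the beliefs at each step are continuous in these coordinates. By Theorem 1 it meets each line parallel to $(1,\dots,1)$ at most once. Apply Fubini's theorem. ∎

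### 2.4 Bethe Hessian

Pitkow et al. also draw a general criterion from Heskes' theorem. Theorem 1 does not need it, but we prove it so that this broader statement is covered too. The continuity argument is due to Watanabe and Fukumizu [5, 6]. We replace their zeta-function determinant identity by an explicit eigenvector.

In this subsection the variables take finitely many values and the factors $\alpha$ have any size. Now $d_i$ counts the factors containing $i$, and BP is

$$m_{\alpha\to i}\leftarrow\sum_{\boldsymbol x_\alpha\setminus x_i}\psi_\alpha\prod_{j\in\alpha\setminus i}n_{j\to\alpha},\qquad n_{j\to\alpha}=\prod_{\beta\ni j,\ \beta\ne\alpha}m_{\beta\to j},$$

with beliefs $b_i\propto\prod_{\alpha\ni i}m_{\alpha\to i}$ and $b_\alpha\propto\psi_\alpha\prod_{j\in\alpha}n_{j\to\alpha}$. Up to a linear term, the Bethe free energy is

$$\sum_\alpha\sum_{\boldsymbol x_\alpha}q_\alpha\log q_\alpha-\sum_i(d_i-1)\sum_{x_i}q_i\log q_i .$$

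Write $\mathbb E$ for expectation under the target. A locally consistent line through $\boldsymbol p$ has the form $q_\alpha=p_\alpha(1+tg_\alpha)$, $q_i=p_i(1+tf_i)$, with $\mathbb E f_i=0$ and $\mathbb E[g_\alpha\mid x_i]=f_i$. The second derivative along it at $t=0$ is

$$H(f,g)=\sum_\alpha\mathbb E\,g_\alpha^2-\sum_i(d_i-1)\,\mathbb E f_i^2. \tag{7}$$

We use one textbook fact: a fixed point of a smooth map is not stable if the Jacobian there has an eigenvalue of modulus greater than $1$ [7, §5.1].

**Theorem 2.** *If $\boldsymbol p$ is strictly positive and $H(f,g)<0$ for some such direction, then $\boldsymbol p$ is unbelievable for parallel BP, with or without damping.*

*Proof.* Consider families $(f_i)$ and $(\mu_{\alpha i})_{i\in\alpha}$ whose entries are mean-zero functions of $x_i$. The inner product of two families is the sum of the expected products of their entries. Define

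$$(Lf)_{\alpha i}=f_i,\qquad (C\nu)_{\alpha i}=\mathbb E[s_\alpha\mid x_i],\quad\text{where } s_\alpha=\sum_{j\in\alpha}\nu_{\alpha j}(x_j).$$

Then $(L^*\mu)_i=\sum_{\alpha\ni i}\mu_{\alpha i}$. The operator $C$ is symmetric, and $\langle\nu,C\nu\rangle=\sum_\alpha\mathbb E s_\alpha^2$. It is positive definite, because $p_\alpha>0$ and $s_\alpha\equiv0$ forces each summand to be constant, hence zero.

Given any parameters and a fixed point $m^*$ with beliefs $\boldsymbol p$, write $m_{\alpha\to i}\propto m^*_{\alpha\to i}e^{\mu_{\alpha i}}$. As in Section 2.2, the updated message is proportional to $m^*_{\alpha\to i}\,\mathbb E[\exp\sum_{j\in\alpha\setminus i}\nu_{\alpha j}\mid x_i]$, where $\nu=(LL^*-I)\mu$. So the Jacobian is

$$T=(C-I)(LL^*-I).$$

For $\lambda\ge1$, define the symmetric operator

$$M(\lambda)=I-L^*L+\lambda L^*\big(C+(\lambda-1)I\big)^{-1}L .$$

Take $\nu=C^{-1}Lf$. Both $\sum_\alpha\mathbb E s_\alpha^2$ and $\sum_\alpha\mathbb E g_\alpha s_\alpha$ equal $\langle Lf,\nu\rangle$, so

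$$\langle f,M(1)f\rangle=H(f,g)-\sum_\alpha\mathbb E(g_\alpha-s_\alpha)^2<0 .$$

As $\lambda\to\infty$, $M(\lambda)\to I$. By continuity of the least eigenvalue, $M(\lambda)h=0$ for some $\lambda>1$ and $h\ne0$.

Now set $\nu=\lambda(C+(\lambda-1)I)^{-1}Lh$ and $\mu=Lh-\nu$. The equation $M(\lambda)h=0$ says that $L^*\mu=h$. Thus $\mu\neq0$, and

$$T\mu=(C-I)(Lh-\mu)=(C-I)\nu=\lambda(Lh-\nu)=\lambda\mu .$$

With either kind of damping, this eigenvalue becomes $\gamma+(1-\gamma)\lambda$, which still exceeds $1$. So $m^*$ is not stable. ∎

## 3 Examples

Condition (5) is open, so it survives small asymmetric changes of the target. For uniform node marginals on a $d$-regular graph, it asks only that every edge correlation exceed $1/(d-1)$.

For the four-node ferromagnet the condition is sharp. Let $\frac14\le\rho\le\frac38$, choose the parameters given at the start of Section 2.3, and let the first run rest at the uniform messages. Then $u=2\rho=1-v$, and (4) becomes $R\mapsto(uR+v)/(vR+u)$. This map is nondecreasing, commutes with inversion, and is at most $(3R+1)/(R+3)$ for $R\ge1$. If all leads lie in $[1/s,s]$ with $s\ge1$, one parallel step puts them in $[1/s',s']$, where

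$$1\le s'=\frac{3s^2+1}{s^2+3}=s-\frac{(s-1)^3}{s^2+3}.$$

These bounds decrease to $1$. The fixed point is therefore stable and attracts every run.

The endpoint explains the strict inequality in Theorem 2. With $f_i=\sigma_i$ and $g_{ij}=(\sigma_i+\sigma_j)/(4\rho)$, equation (7) gives $H=3/\rho-8$. At $\rho=\frac38$ the Hessian is not positive definite, yet BP converges to the target. The criterion in [3] is worded as a failure of positive definiteness, and should be read as requiring a negative eigenvalue.

## 4 Discussion

Earlier arguments take one of two routes. The first goes through the free energy. Pitkow et al. [3] exhibit an eigenvector of the Bethe Hessian, and Heinemann and Globerson [8] use a test vector for homogeneous marginals. Both rely on Heskes' theorem [4] to turn negative curvature into a statement about the algorithm.

The second route is linearization, used for binary networks by Mooij and Kappen [9]. The closest work to ours is by Furtlehner, Lasgouttes and de La Fortelle [10], extended in [11]. Their equation (4.11) is our identity (4) in the case where the first run is a fixed point. Their Proposition 4.5 differentiates it and shows that linear stability depends only on the beliefs. Under (5), their Jacobian is nonnegative with row sums above $1$. A spectral-radius bound and the theorem on instability by linearization then give unbelievability for parallel updates. This is the shortest earlier route we know, so we do not claim condition (5) as new.

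Our simplification is to replace the Jacobian, the spectral bound and the linearization theorem by the single inequality (6). Because (4) holds along any run, the same few lines cover arbitrary schedules and give Corollary 1. Neither follows from instability of the parallel update alone.

The ingredients have precedents. Ihler, Fisher and Willsky [12] bound ratios of messages from above to prove convergence, whereas we bound them from below. Monotonicity of BP for ferromagnets is central to the work of Dembo and Montanari [13] and Koehler [14]. Showing that an exceptional set is null because it contains no ordered pair is an idea from Hirsch's theory of monotone dynamics [15].

The comparison also shows why retuning the model fails. A small lead is multiplied by about $d_j-1$ at a node and reduced by the factor $u-v$ along an edge. The graph fixes the first number, and any run that approaches the target fixes the second. When their product exceeds $1$ on every edge, no parameter is left that could close the gap.
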